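# A short proof of the sample size estimate for three-stage stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Shapiro's sample size estimate for the sample average approximation of three-stage stochastic programs, under his boundedness, Lipschitz and subgaussian assumptions. One inequality for exponential moments, obtained by exchanging two integrals, replaces the net constructions and the uniform large deviations theorem. The constants are explicit, and independence between the stages is not needed if the subgaussian condition for the last stage holds conditionally.

*Keywords:* Stochastic programming; Sample average approximation; Conditional sampling; Exponential moments; Complexity

## 1. Introduction

We are concerned with the problem

$$\operatorname*{Min}_{x_1\in\mathscr X_1}\ \{f(x_1):=F_1(x_1)+\mathbb E[Q_2(x_1,\xi_2)]\},\tag{1}$$

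in which $Q_2(x_1,\xi_2)$ is itself the optimal value of a two-stage stochastic program. The sample average approximation (SAA) method replaces (1) by a problem on a random tree with $N_1$ second-stage nodes, each having $N_2$ successors. A feasible point is called $\varepsilon$-optimal if its objective value exceeds the infimum by at most $\varepsilon$. Shapiro [11, Theorem 2] estimated how large $N_1$ and $N_2$ should be for all $\varepsilon/2$-optimal solutions of the SAA problem to be $\varepsilon$-optimal for (1), with probability at least $1-\alpha$. Under boundedness, Lipschitz and subgaussian assumptions, sizes of order $\varepsilon^{-2}\log(1/\varepsilon)$ suffice.

Reaiche treated more stages [8] and obtained lower bounds [7], and a textbook account is in [12, Section 5.8]. Heavy tails and dependent stages are studied in [4], and nested expectations of Lipschitz functions in [3,10].

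The proof in [11] works with tail probabilities. It first derives a uniform deviation theorem for iid averages from Cramér's bound and a covering estimate. That theorem is applied at the root and at a second-stage node. The bound for one node is then transferred to the average over the nodes. This average is not covered by the uniform theorem, so a second net argument is needed, and it is only indicated there. The transfer, from (24) to (25) in [11], also needs an argument, because a tail bound at a given level is not in general inherited by averages. A union bound over the nodes, as used in [6] for the nested distance, would cost an extra factor $N_1$.

Our purpose is to show that these extra steps disappear if one carries the quantity $\mathbb E[e^{\lambda|\text{error}|}]$ through the tree and passes to probabilities only at the end. A bound on this quantity survives averaging, by convexity. It also survives taking a supremum over decisions, at the price of an explicit factor (Theorem 1). The SAA problem involves no other operations.

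The ingredients are classical. Bounding a random supremum by integrating an exponential over a neighborhood of the maximum is the device of Salem and Zygmund [9] for trigonometric polynomials (see [5, Chapter 6], and [1, Section 2.5] for finite maxima). The use of convexity for dependent averages goes back to Hoeffding [2, Section 5]. Our contribution is their combination into a proof of Shapiro's theorem. No result of the cited works is assumed.

We record one elementary observation. Call an integrable random variable $Y$ *$\sigma$-subgaussian* if $\mathbb E[e^{t(Y-\mathbb EY)}]\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$. If $Z$ is the average of $N$ independent copies of $Y-\mathbb EY$, then for $\lambda>0$,

$$\mathbb E[e^{\lambda|Z|}]\le\mathbb E[e^{\lambda Z}]+\mathbb E[e^{-\lambda Z}]\le2\exp\Big\{\frac{\lambda^2\sigma^2}{2N}\Big\}.\tag{2}$$

## 2. Sample average approximations of three-stage programs

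The setting is that of [11]. The decisions are $x_t\in\mathbb R^{n_t}$, the set $\mathscr X_1$ is nonempty, the costs $F_t$ are real valued, and

$$Q_2(x_1,\xi_2):=\inf_{x_2\in\mathscr X_2(x_1,\xi_2)}\big\{F_2(x_2,\xi_2)+\mathbb E[Q_3(x_2,\xi_3)\mid\xi_2]\big\},\tag{3}$$

where $Q_3(x_2,\xi_3):=\inf_{x_3\in\mathscr X_3(x_2,\xi_3)}F_3(x_3,\xi_3)$. Conditional expectations are integrals against the conditional distribution of $\xi_3$ given $\xi_2$. As in [11], $f$ is assumed finite on $\mathscr X_1$, and optimal values are understood to be measurable functions of the data.

Let $\xi_2^1,\dots,\xi_2^{N_1}$ be independent copies of $\xi_2$. For each $i$, given $\xi_2^i$, let $\xi_3^{i1},\dots,\xi_3^{iN_2}$ be independent draws from the corresponding conditional distribution of $\xi_3$. We assume nothing about the dependence between third-stage samples at different nodes. Thus both schemes of [11] are included: separate samples at the nodes and, when $\xi_2$ and $\xi_3$ are independent, one sample shared by all nodes. Put

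$$\hat Q_2^i(x_1):=\inf_{x_2\in\mathscr X_2(x_1,\xi_2^i)}\Big\{F_2(x_2,\xi_2^i)+\frac1{N_2}\sum_{j=1}^{N_2}Q_3(x_2,\xi_3^{ij})\Big\}.\tag{4}$$

The SAA problem is

$$\operatorname*{Min}_{x_1\in\mathscr X_1}\ \Big\{\tilde f(x_1):=F_1(x_1)+\frac1{N_1}\sum_{i=1}^{N_1}\hat Q_2^i(x_1)\Big\}.\tag{5}$$

Following [11], we compare $f$ and $\tilde f$ through the intermediate function

$$\hat f(x_1):=F_1(x_1)+\frac1{N_1}\sum_{i=1}^{N_1}Q_2(x_1,\xi_2^i).$$

## 3. Sample size estimates

Our only tool is the following inequality, which is proved in the Appendix.

**Theorem 1.** *Let $\mathscr X\subset\mathbb R^n$ be nonempty with diameter at most $D$, and let $Z(x)$, $x\in\mathscr X$, be random variables such that $Z(\cdot)$ is almost surely $L$-Lipschitz, $L>0$. Then for all $\lambda,\delta>0$,*

$$\mathbb E\Big[\sup_{x\in\mathscr X}e^{\lambda|Z(x)|}\Big]\le\Big(1+\frac{2DL}{\delta}\Big)^ne^{\lambda\delta}\,\sup_{x\in\mathscr X}\mathbb E\big[e^{\lambda|Z(x)|}\big].\tag{6}$$

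We make the following assumptions, in which all constants are positive.

**(C1)** The set $\mathscr X_1$ has diameter at most $D_1$. For a.e. $\xi_2$, the function $Q_2(\cdot,\xi_2)$ is $L_1$-Lipschitz on $\mathscr X_1$. For each $x_1\in\mathscr X_1$, the variable $Q_2(x_1,\xi_2)$ is $\sigma_1$-subgaussian.

**(C2)** For each $x_1\in\mathscr X_1$ and a.e. $\xi_2$, the following hold conditionally on $\xi_2$. The set $\mathscr X_2(x_1,\xi_2)$ has diameter at most $D_2$. For a.e. $\xi_3$, the function $F_2(\cdot,\xi_2)+Q_3(\cdot,\xi_3)$ is $L_2$-Lipschitz on this set. For each $x_2$ in this set, $Q_3(x_2,\xi_3)$ is $\sigma_2$-subgaussian.

**(C3)** The function $\tilde f-\hat f$ is almost surely $L_3$-Lipschitz on $\mathscr X_1$.

These conditions follow from the hypotheses of [11, Theorem 2]. Condition (C1) is (A2)–(A4) there, (C2) follows from (A5)–(A7) and the independence assumption (A1), and (C3) is the assumption preceding (26) there.

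Fix $\varepsilon>0$, set $\delta:=\varepsilon/20$, and write

$$U:=\sup_{\mathscr X_1}|\hat f-f|,\qquad V:=\sup_{\mathscr X_1}|\tilde f-\hat f|,$$

$$K_1:=\Big(1+\frac{80D_1L_1}{\varepsilon}\Big)^{n_1},\quad K_2:=\Big(1+\frac{80D_2L_2}{\varepsilon}\Big)^{n_2},\quad K_3:=\Big(1+\frac{40D_1L_3}{\varepsilon}\Big)^{n_1}.$$

The next three estimates hold for every $\lambda>0$.

*The root.* By (C1), $\hat f-f$ is $2L_1$-Lipschitz, and (2) applies to each of its values. Hence (6) gives

$$\mathbb E[e^{\lambda U}]\le2K_1\exp\Big\{\lambda\delta+\frac{\lambda^2\sigma_1^2}{2N_1}\Big\}.\tag{7}$$

*One node.* Fix $x_1$ and $i$, and condition on $\xi_2^i$. Let $Z_i(x_2)$ be the objective in (4) minus the objective in (3) at $\xi_2=\xi_2^i$. The infima of two functions differ by at most their uniform distance, so

$$\Delta_i(x_1):=\hat Q_2^i(x_1)-Q_2(x_1,\xi_2^i)\quad\text{satisfies}\quad|\Delta_i(x_1)|\le\sup_{\mathscr X_2(x_1,\xi_2^i)}|Z_i|.$$

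By (C2), $Z_i$ is $2L_2$-Lipschitz, and (2) applies to each of its values. Using (6) and then integrating over $\xi_2^i$, we obtain

$$\mathbb E[e^{\lambda|\Delta_i(x_1)|}]\le2K_2\exp\Big\{\lambda\delta+\frac{\lambda^2\sigma_2^2}{2N_2}\Big\}.\tag{8}$$

*All nodes.* The difference $\tilde f(x_1)-\hat f(x_1)$ is the average of the $\Delta_i(x_1)$. Since $t\mapsto e^{\lambda|t|}$ is convex, it obeys the same bound (8). By (C3) and (6),

$$\mathbb E[e^{\lambda V}]\le2K_2K_3\exp\Big\{2\lambda\delta+\frac{\lambda^2\sigma_2^2}{2N_2}\Big\}.\tag{9}$$

Now apply Markov's inequality to (7) with $\lambda=N_1\delta/\sigma_1^2$, and to (9) with $\lambda=N_2\delta/\sigma_2^2$. Since $5\delta=\varepsilon/4$, this yields

$$\begin{aligned}p:=\mathbb P\Big\{\sup_{\mathscr X_1}|\tilde f-f|>\frac\varepsilon4\Big\}&\le\mathbb P\{U>2\delta\}+\mathbb P\{V>3\delta\}\\&\le2K_1\exp\Big\{-\frac{N_1\varepsilon^2}{800\sigma_1^2}\Big\}+2K_2K_3\exp\Big\{-\frac{N_2\varepsilon^2}{800\sigma_2^2}\Big\}.\end{aligned}\tag{10}$$

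Outside this event of probability $p$, every $\varepsilon/2$-optimal solution $\hat x_1$ of (5) satisfies

$$f(\hat x_1)\le\tilde f(\hat x_1)+\varepsilon/4\le\inf_{\mathscr X_1}\tilde f+3\varepsilon/4\le\inf_{\mathscr X_1}f+\varepsilon.$$

It remains to put (10) in the form used in [11], which has no numerical factors inside the powers. Let

$$R_1:=\max\{2,D_1L_1/\varepsilon\},\quad R_2:=\max\{2,D_2L_2/\varepsilon\},\quad R_3:=\max\{2,D_1L_3/\varepsilon\}.$$

We have $1+80R\le R^8$ for $R\ge2$. Also $p\le p^{1/8}$, and $(a+b)^{1/8}\le a^{1/8}+b^{1/8}$ for $a,b\ge0$. Taking eighth roots in (10) therefore shows that $p$ is at most the left-hand side of (11) below. We have proved Shapiro's theorem.

**Theorem 2.** *In the setting of Section 2, assume* (C1)–(C3), *and let $\varepsilon>0$ and $\alpha\in(0,1)$. Suppose that*

$$2\left[R_1^{n_1}\exp\Big\{-\frac{N_1\varepsilon^2}{6400\sigma_1^2}\Big\}+R_3^{n_1}R_2^{n_2}\exp\Big\{-\frac{N_2\varepsilon^2}{6400\sigma_2^2}\Big\}\right]\le\alpha,\tag{11}$$

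*or that the right-hand side of* (10) *is at most $\alpha$. Then, with probability at least $1-\alpha$, all $\varepsilon/2$-optimal solutions of* (5) *are $\varepsilon$-optimal for* (1).

For equal sample sizes, put $R:=\max\{R_1,R_2,R_3\}$ and $\sigma:=\max\{\sigma_1,\sigma_2\}$. Then (11) holds as soon as

$$N_1=N_2\ge\frac{6400\sigma^2}{\varepsilon^2}\Big[(n_1+n_2)\log R+\log\frac4\alpha\Big].\tag{12}$$

## 4. Discussion

Conditions (11) and (12) are (27) and (29) of [11], with absolute constants in place of the generic ones and with the ratios $DL/\varepsilon$ truncated below at 2. If the leading constant may depend on the dimensions, as it does in the proof in [11], then 2 can be replaced by any fixed positive number. Some truncation is implicit in [11], where the size of a $\nu$-net, which is at least one, is bounded by $O(1)(D/\nu)^n$. The following example shows that it cannot be omitted.

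**Example 1.** Let $\mathscr X_1=[0,1]$, $\mathscr X_2=\{x_1\}$ and $\mathscr X_3=\{x_2\}$, with $F_1=2x_1$, $F_2=0$ and $F_3=\xi_3x_3$. Let $\xi_2$ be constant and $\xi_3=\pm4$ with equal probabilities. Take $\varepsilon=N_1=N_2=1$. Then $Q_2=0$, $f(x_1)=2x_1$ and $\tilde f(x_1)=(2+\xi_3)x_1$. With probability $1/2$ the SAA solution is $x_1=1$, which is not $\varepsilon$-optimal. Yet the assumptions hold with $D_1=\sigma_1=1$, $L_2=L_3=\sigma_2=4$ and arbitrarily small $L_1$ and $D_2$. So the untruncated expression can be made arbitrarily small, whatever its generic constants.

The proof is short because Theorem 1 does not require $Z$ to be an iid average, and because it returns a bound of the same kind as it takes. It can therefore be applied to its own output, with one line of convexity in between. The volume comparison behind covering estimates and the Markov inequality behind Cramér's bound are still present. They are used directly, with no nets or rate functions, and the only union bound is over the two events in (10).

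Independence of $\xi_2$ and $\xi_3$, whose removal was left for further study in [11], played no role. Independence between the *branches* of the tree, when available, improves the estimate. Suppose that the vectors $(\xi_2^i,\xi_3^{i1},\dots,\xi_3^{iN_2})$, $i=1,\dots,N_1$, are independent. Then the convexity step can be replaced by

$$\mathbb E\big[e^{\lambda N_1|\tilde f(x_1)-\hat f(x_1)|}\big]\le\prod_{i=1}^{N_1}\mathbb E\big[e^{\lambda|\Delta_i(x_1)|}\big].$$

Use (8), then (6) with $\lambda N_1$ in place of $\lambda$, and then Markov's inequality with $\lambda=N_2\delta/\sigma_2^2$. The last term of (10) becomes

$$K_3\left[2K_2\exp\Big\{-\frac{N_2\varepsilon^2}{800\sigma_2^2}\Big\}\right]^{N_1}.$$

This is at most $K_32^{-N_1}$ once $N_2\ge800\sigma_2^2\varepsilon^{-2}\log(4K_2)$. Thus, for independent branches, $N_2$ can be chosen without reference to $n_1$ or $\alpha$. Hu, Chen and He [3, Theorem 4.1] found the analogous effect in conditional stochastic optimization.

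## 5. Appendix

**Proof of Theorem 1.** By continuity we may replace $\mathscr X$ by a countable dense subset, which makes the suprema below jointly measurable. Put $r:=\delta/(2L)$, and normalize Lebesgue measure on $\mathbb R^n$ so that the unit ball has volume one. For $y\in\mathbb R^n$ define

$$W(y):=\sup\big\{e^{\lambda|Z(x)|}:x\in\mathscr X,\ \|x-y\|\le r\big\},\qquad\sup\emptyset:=0.$$

For each $x\in\mathscr X$ we have $W\ge e^{\lambda|Z(x)|}$ on the ball of radius $r$ about $x$. Hence

$$r^n\sup_{x\in\mathscr X}e^{\lambda|Z(x)|}\le\int W(y)\,dy.$$

On the other hand, $W(y)=0$ unless $y$ is within distance $r$ of some point $x_y\in\mathscr X$, and all such $y$ lie in one ball of radius $D+r$. For these $y$, the Lipschitz condition gives $W(y)\le e^{\lambda\delta}e^{\lambda|Z(x_y)|}$, since $2Lr=\delta$. The point $x_y$ is not random, so Tonelli's theorem yields

$$r^n\,\mathbb E\Big[\sup_{x\in\mathscr X}e^{\lambda|Z(x)|}\Big]\le\int\mathbb E[W(y)]\,dy\le(D+r)^ne^{\lambda\delta}\sup_{x\in\mathscr X}\mathbb E\big[e^{\lambda|Z(x)|}\big].$$

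Dividing by $r^n$ gives (6). □
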